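# The Impact of Small Budgets on Uninformed Open-Loop Adversaries in Ring Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small a budget suffices for an adversary that does not know the network it attacks? How long does the attack then take? We study these questions for coordination games on large $k$-connected rings, with payoff gain $0<\alpha<1/k$ and revisions in continuous time. The adversary influences at most a fraction $\gamma$ of the agents at a time. It may move its nodes arbitrarily, but it does not observe the agents' actions. Suppose first that the agents best respond and that half of the ring has adopted the inferior convention. We show that, as $\gamma\to0$, the fastest uninformed attack converts the rest in time $n\exp\big((1+o(1))\ln^2(1/\gamma)/(2\ln 2)\big)$. Under log-linear learning with parameter $\beta$, with $n\to\infty$ taken before $\beta\to\infty$, the budget needed to cause lasting damage is $\exp(-\Theta(\sqrt\beta))$. An adversary that knows the ring needs only time $O(n\ln(1/\gamma))$ in the first setting, and a budget exponentially small in $\beta$ in the second.

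## I. Introduction

Distributed learning rules let agents coordinate using only the behavior of their neighbors. This also exposes them, since an adversary that poses as a neighbor of a few agents can change the outcome for all of them. Paarporn, Canty, Brown, Alizadeh and Marden [1] measured this exposure for log-linear learning on $k$-connected rings. They compared adversaries according to whether they know the network and whether they can move.

One of their conclusions is discontinuous in the budget. When $\alpha<1/k$, a moving adversary with no knowledge of the network makes the inferior convention stochastically stable on large rings with *any* positive fractional budget $\gamma$ [1, Theorem 2.2]. For this purpose, knowledge of the network appears to be worthless.

That conclusion sends the noise to zero before the network grows, and it allows unlimited time. It does not say what budget is needed at a given noise level, or how long the attack takes. This paper addresses both questions. In both, ignorance of the network has a superpolynomial cost.

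### A. Model: Graphical Coordination Games

The agents carry labels $1,\dots,n$. A $k$-connected ring $G$ is an assignment of the labels to the *positions* $\mathbb Z_n$, and two agents are neighbors if their positions are within distance $k$. Each agent plays $x$ or $y$. It earns $1+\alpha$ for each neighbor with which it coordinates on $x$, and $1$ for each neighbor with which it coordinates on $y$. The welfare $W(a)$ of a profile $a$ is the sum of these payoffs, and it is maximized by the all-$x$ profile $\vec x$. Throughout, $k\ge1$ and $0<\alpha<1/k$ are fixed.

At time $t$, the adversary attaches a node playing $x$ to each agent in $S_x(t)$ and a node playing $y$ to each agent in $S_y(t)$. These sets are disjoint, and $|S_x(t)|+|S_y(t)|\le\gamma n$. We call the agents in $S_y(t)$ *influenced*. An agent $i$ with $m$ neighbors playing $y$ perceives the advantage of $y$ over $x$ to be

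$$\Delta=(2+\alpha)(m-k)-k\alpha+\mathbf 1\{i\in S_y(t)\}-(1+\alpha)\mathbf 1\{i\in S_x(t)\}.\tag{1}$$

We use log-linear learning in its continuous-time form [4].

**Definition 1** (Log-linear learning). Each agent revises at the times of an independent Poisson clock of rate one. Each revision carries an independent *mark* $\xi$, uniform on $(0,1)$. The agent chooses $y$ if and only if $\xi\le\sigma(\Delta)$, where $\sigma(u)=1/(1+e^{-\beta u})$.

The value $\beta=\infty$ denotes best response. By (1), a best-responding agent follows the majority of its neighbors, and it breaks a tie in favor of $y$ exactly when it is influenced.

### B. Models of Adversarial Interventions

A *policy* $\pi$ is a random right-continuous step function $t\mapsto(S_x(t),S_y(t))$, independent of the clocks and marks. Its law may depend on $n,k,\alpha,\beta,\gamma$. A policy may therefore be non-stationary and may use unlimited memory, but it is *open-loop*: it does not observe the agents. The uninformed attack in [1] also makes no use of observations. Policies that react to the action profile are outside the scope of this paper.

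For finite $\beta$ and any initial profile, the *efficiency* is

$$\eta(G,\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\frac{\mathbb E\,W(a(s))}{W(\vec x)}\,ds .$$

The upper limit means that only lasting damage counts.

For $\beta=\infty$, we start with $y$ on a fixed arc of $\lfloor n/2\rfloor$ positions and $x$ elsewhere. The *takeover time* is

$$T(G,\pi)=\inf\{t:\Pr(a(t)=\vec y\,)\ge1/2\}.$$

An *uninformed* adversary must use one policy for all assignments of the labels, while an *informed* adversary may tailor its policy to $G$. Accordingly, we set

$$\eta_{\rm U}=\inf_\pi\max_G\eta(G,\pi),\qquad \eta_{\rm I}=\max_G\inf_\pi\eta(G,\pi),$$

and define $T_{\rm U}$ and $T_{\rm I}$ in the same way. We write

$$L=\ln(1/\gamma),\qquad \mu=1-k\alpha,\qquad \rho=k(k+1)-\tfrac12\alpha k(k-1).$$

Here $\mu$ is the margin by which an influenced agent with tied neighbors prefers $y$, and $\rho$ is the resistance of creating $k$ consecutive $x$ agents in $\vec y$. Implicit constants may depend on $k$ and $\alpha$.

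### C. Summary of Contributions

Our main results concern open-loop policies on rings that are large relative to $1/\gamma$ and $\beta$.

| Adversary | Takeover time ($\beta=\infty$, $\gamma\to0$) | Budget for lasting damage ($\beta\to\infty$) |
|---|---|---|
| Uninformed | $n\exp\big(\frac{L^2}{2\ln2}+O(L\ln L)\big)$ | $\exp(-\Theta(\sqrt\beta))$ |
| Informed | at most $O(nL)$ | at most $\exp(-\Omega(\beta))$ |

The first row contains both upper and lower bounds (Theorems 2.1 and 2.2). The upper bounds come from a policy that divides its nodes into $O(L)$ layers and redraws each layer on its own time scale. The lower bounds come from a single estimate that holds for arbitrary correlations in time. The second row is Theorem 3.1.

We determine the leading constant for the takeover time. For the budget, we determine the constant in $\Theta(\sqrt\beta)$ only when $k=1$ and up to three adversarial nodes may be attached to one agent (Theorem 2.3).

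### D. Related Work

Adversarial nodes in graphical coordination games were introduced in [2], [3]. Brown, Borowski and Marden [3] proved that the susceptibility of a graph to uniformly random adversaries is the same for any number of them from $1$ to $n-1$. They examined attack times by simulation. The closest result to ours is [1, Theorem 2.2], whose attack combines static nodes with roaming ones. Our policy extends that idea from two time scales to many. Other work treats the operator's design problem through stochastic stability [5], [6]. Convergence times without an adversary are studied in [7], [8].

The exponent in Theorem 2.1 is known from the East model of glassy dynamics, whose relaxation time at vacancy density $q$ is $\exp((1+o(1))\ln^2(1/q)/(2\ln2))$ [9]–[11]. From that literature we borrow the idea of crossing a distance by repeated bisection [12], and the entropy gained from freedom in choosing the midpoints [11]. We use none of its theorems. The East model is one reversible Markov chain, whereas our lower bounds must cover every policy. The passage from local to global estimates in Section IV is a standard comparison with oriented percolation [13], [14].

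## II. Analysis of Uninformed Adversaries

We begin with the speed of the best attack in the absence of noise.

**Theorem 2.1.** *Let $\beta=\infty$. There is a constant $C$ such that, for every sufficiently small $\gamma$ and all $n\ge n_0(\gamma)$,*

$$\left|\,\ln\frac{T_{\rm U}}{n}-\frac{L^2}{2\ln2}\,\right|\le CL\ln L .$$

Thus the inferior convention can be spread at positive speed with any positive budget, but the best speed is smaller than every power of $\gamma$.

With noise, a slow attack can be undone before it finishes. The next theorem identifies the scale of budget at which this happens.

**Theorem 2.2.** *Let $\gamma=e^{-c\sqrt\beta}$ for a constant $c>0$.*

*(a) If $c^2<2\mu\ln2$, then*
$$\limsup_{\beta\to\infty}\ \limsup_{n\to\infty}\ \eta_{\rm U}\le\frac1{1+\alpha}.$$
*The attack makes all but a vanishing expected fraction of the agents play $y$ at all large times.*

*(b) If $c^2>2\rho\ln2$, then*
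$$\lim_{\beta\to\infty}\ \liminf_{n\to\infty}\ \eta_{\rm U}=1 .$$

Since $\eta_{\rm U}$ is nonincreasing in $\gamma$, part (a) covers all larger budgets and part (b) all smaller ones. In particular, an exponentially small budget causes a vanishing loss of efficiency.

The two constants reflect two ways in which noise helps the system. An influenced agent can ignore the adversary, at a rate of about $e^{-\beta\mu}$. A new group of $x$ agents can also form spontaneously, at a rate of at least about $e^{-\beta\rho}$. On the ordinary ring, the bounds meet once the first mechanism is suppressed.

**Theorem 2.3.** *Let $k=1$, and allow up to three of the $\gamma n$ adversarial nodes to be attached to the same agent, with their effects in (1) added. Then conclusion (a) of Theorem 2.2 holds for $c<2\sqrt{\ln2}$, and conclusion (b) holds for $c>2\sqrt{\ln2}$.*

This threshold does not depend on $\alpha\in(0,1)$.

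## III. The Impact of Information

An informed adversary can walk its nodes along the ring. This is much more effective, even though it still cannot see where the conventions meet.

**Theorem 3.1.** *(a) For $\beta=\infty$, small $\gamma$ and $n\ge n_0(\gamma)$, we have $T_{\rm I}=O(nL)$.*

*(b) If $\gamma=e^{-c\beta}$ with $0<c<\mu/2$, then*
$$\limsup_{\beta\to\infty}\ \limsup_{n\to\infty}\ \eta_{\rm I}\le\frac1{1+\alpha}.$$

At the budgets in part (b), an informed adversary overturns the convention, while every uninformed open-loop policy is asymptotically harmless. Theorems 2.3 and 3.1 are proved in the Appendix.

## IV. Proofs: Performance of the Layered Policy

This section proves the upper bound in Theorem 2.1 and Theorem 2.2(a). The policies here use only $y$ nodes. We work mostly on the line $\mathbb Z$ and take $\gamma$ sufficiently small.

### A. Preliminary: Fronts

Call a revision a *slip* if $\xi>\sigma(\mu)$. This has probability at most $e^{-\beta\mu}$. By (1), at any other revision an agent chooses $y$ if it has at least $k+1$ neighbors playing $y$, or if it has $k$ and is influenced.

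A *right front* is a position $R$ that moves as follows. It steps to $R-1$ when $R$ revises while not influenced, and to $R+1$ when $R+1$ revises while influenced. A *left front* is the mirror image. A right front is *held at $z$* if it starts at $z$ and its steps from $z$ to $z-1$ are suppressed. We use three properties.

**(F1)** A right front is monotone in its starting point and in the influenced set. Indeed, two fronts move by unit steps, a revision cannot exchange fronts at adjacent positions, and at a common position more influence only helps.

**(F2)** A right front at or beyond $z$ remains at or beyond $z$ while $z$ is influenced.

**(F3)** Suppose the arc from a left front to a right front plays $y$. The moving arc continues to play $y$ as long as it contains at least $k+2$ positions and no slip occurs at the positions it visits.

To verify (F3), note that an interior position has at least $k+1$ neighbors in the arc. An endpoint, or a position adjacent to the arc, has at least $k$. The same argument applies if we stop a front at a position that remains influenced. It also applies on the ring when the arc wraps around.

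### B. Proof of the Upper Bounds

The proof has three steps.

**Step 1: Advancing a front.** Each layer of the policy nearly doubles the distance that a held front can travel.

**Step 2: Takeover without noise.** The slowest layer turns these advances into a positive drift.

**Step 3: Persistence under noise.** If slips are rare on the slowest time scale, then $y$ occupies almost all of space and time.

**Proof of Step 1.** Let $J=\lceil2L\rceil$ and $p=\gamma/(2J+4)$. Set $d_0=w_0=\tau_0=1$. For $0\le j\le J$, define

$$r_j=\left\lceil\frac{8}{\min\{1,pw_j\}}\right\rceil,\qquad t_j=r_j\tau_j,$$

where for $j\ge1$

$$w_j=\lceil d_{j-1}/L\rceil,\qquad d_j=2d_{j-1}-w_j+1,\qquad\tau_j=2t_{j-1}.$$

Finally, set $\tau=\tau_{J+1}=2\lceil L\rceil t_J$ and $\ell=\lfloor d_J/2\rfloor$.

**Definition 2** (Layered policy). For $0\le j\le J+1$, layer $j$ is redrawn at every multiple of $\tau_j$, by including each agent independently with probability $p$. The set $S_y(t)$ is the union of the layers. Members of layer $J+1$ are called *anchors*.

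This policy does not depend on $G$. To respect the budget on the ring, we withdraw all nodes whenever the union has more than $\gamma n$ members. The union has mean size at most $\gamma n/2$, so this happens in a given unit time interval with probability at most $e^{-\gamma n/6}$. Every event used below involves a time span $O(n)$, so withdrawals do not affect the limit $n\to\infty$.

Since $(2-1/L)d_{j-1}\le d_j\le2d_{j-1}$, we have $2^j/4\le d_j\le2^j$ for $j\le J$. Hence

$$\ln r_j\le\max\{0,L-j\ln2\}+O(\ln L).$$

Summing over $j$, and using the bounds on $d_J$, gives

$$\ln\tau\le\frac{L^2}{2\ln2}+O(L\ln L),\qquad p\ell\ge e^{L/3},\qquad\ell\le e^{2L}.\tag{2}$$

For $s$ a multiple of $t_j$, consider the right front that starts at time $s$, is held at $z$, and is driven by layers $0,\dots,j$ only. Let $A_j(z,s)$ be the event that it reaches $z+d_j$ by time $s+t_j$.

**Lemma 4.1.** *For $0\le j\le J$, we have $\Pr(A_j(z,s))\ge1/2$.*

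*Proof.* The time available consists of $r_j$ periods of layer $j$. For each period we give an event that implies $A_j(z,s)$, depends only on that period, and has probability at least $\min\{1,pw_j\}/8$. These events are independent, so all of them fail with probability at most $e^{-1}$.

For $j=0$, the event is that $z+1$ belongs to layer $0$ and revises. Its probability is $p(1-e^{-1})$.

For $j\ge1$, consider a period $[u,u+2t_{j-1})$. With probability at least $1-e^{-pw_j}\ge\min\{1,pw_j\}/2$, layer $j$ contains a position $z'$ with

$$z+d_{j-1}-w_j<z'\le z+d_{j-1}.$$

Condition on layer $j$ and fix such a $z'$. The events $A_{j-1}(z,u)$ and $A_{j-1}(z',u+t_{j-1})$ are independent, and by induction both occur with probability at least $1/4$. By (F1), the first brings our front to $z'$ or beyond. By (F2), the front does not fall behind $z'$ for the rest of the period. The second then brings it to $z'+d_{j-1}\ge z+d_j$. ∎

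Divide time into *epochs* of length $\tau$, and divide $\mathbb Z$ into *cells* $B_i=[i\ell,(i+1)\ell)$. Let $E(i,e)$ be the event that there are positions $z_m\in B_{i+m}$, for $m=\pm1,\pm3$, such that:

- all four positions are influenced throughout epoch $e$;
- the right front started from $z_1$ at the beginning of the epoch reaches $z_3$ within the epoch;
- the left front started from $z_{-1}$ likewise reaches $z_{-3}$.

This event is determined by cells $i-3,\dots,i+3$ during epoch $e$. For the layered policy,

$$\Pr(E(i,e)^c)\le6e^{-p\ell}+4\cdot2^{-L}.\tag{3}$$

Indeed, the first term bounds the probability that one of the six cells other than $B_i$ has no anchor. Anchors in adjacent cells are less than $d_J$ apart. Each half of the epoch offers $\lceil L\rceil$ independent applications of Lemma 4.1 for moving a front from one such anchor to the next. Each of the two fronts needs two such moves.

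**Proof of Step 2.** On $\mathbb Z$, the displacements of a right front in successive epochs are independent and identically distributed. The number of its steps in an epoch is dominated by a Poisson variable of mean $2\tau$.

By (F2), the front loses at most its distance to the nearest anchor at or behind it, and this distance has mean at most $1/p$. A front starting at $2\ell$ gains at least $\ell$ on $E(0,e)$. By translation invariance, (2) and (3), the mean displacement $v$ satisfies

$$v\ge\ell/2-1/p\ge1.$$

Now start two fronts at the ends of the initial arc on the ring, and let $t=0.3\,n\tau/v$. Each front evolves as on $\mathbb Z$ while its outward displacement stays in $[-0.01n,0.31n]$. By the strong law of large numbers, with probability tending to one both fronts stay in this range until time $t$ and finish beyond $0.29n$. There are no slips when $\beta=\infty$, so (F3) gives $a(t)=\vec y$. Thus $T_{\rm U}\le n\tau$ for large $n$, and (2) gives the upper bound in Theorem 2.1. ∎

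**Proof of Step 3.** We use two published facts.

- Fix a range of dependence. A $\{0,1\}$-valued field on $\mathbb Z^2$ with that range, in which each site equals $1$ with probability at least $1-\varepsilon$, dominates an independent field whose density tends to $1$ as $\varepsilon\to0$ [13].
- In independent oriented site percolation in two dimensions, the probability that a given site starts an infinite open path tends to $1$ as the density tends to $1$ [14].

**Proposition 4.1.** *For every $\delta>0$ there is an $\varepsilon>0$ with the following property. Let $\beta<\infty$ and $\ell\ge k$. Consider a policy on $\mathbb Z$ that uses only $y$ nodes and is independent across cell–epoch pairs. Suppose that, for all $i$ and $e$,*

$$\Pr(E(i,e)^c)+7\ell\big(\tau e^{-\beta\mu}+e^{-\tau}\big)\le\varepsilon.\tag{4}$$

*Then there is a finite $K$ such that, for every $i$ and $e\ge K$, an event of probability at least $1-\delta$ forces $B_i$ to play $y$ throughout epoch $e$. This event involves only cells within distance $K+3$ of $i$ and epochs $e-K,\dots,e$.*

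*Proof.* Call $(i,e)$ *open* if $E(i,e)$ occurs and, during epoch $e$, every position of $B_{i-3},\dots,B_{i+3}$ revises at least once and never slips. By (4), this has probability at least $1-\varepsilon$. The range of dependence is at most six.

Let $C_i=B_{i-1}\cup B_i\cup B_{i+1}$. Suppose that $(i,e)$ is open and $C_i$ plays $y$ at the beginning of epoch $e$. Apply (F2) and (F3) to the fronts in $E(i,e)$, stopped at $z_{\pm3}$. It follows that $B_i$ plays $y$ throughout the epoch, and that $C_{i-1}$ and $C_{i+1}$ play $y$ at its end.

Apply the two facts above with time reversed. If $\varepsilon$ is small, then for every $K$, with probability at least $1-\delta/2$, there is an open path

$$(i_0,e-K),\dots,(i_K,e),\qquad i_K=i,\quad|i_{m+1}-i_m|=1 .$$

Condition on the clocks, the realization of the policy, and the set of slips. Choose such a path. The marks are still independent, and each mark that is not a slip is uniform on $(0,\sigma(\mu)]$.

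A mark below $b=\sigma(-2k(1+\alpha))$ forces the choice $y$. For each $m<K$, consider the last revisions in epoch $e-K+m$ of the $3\ell$ positions of $C_{i_{m+1}}$. With conditional probability at least $b^{3\ell}$, all of them have marks below $b$, and these events are independent for different $m$. If one of them occurs, then $y$ propagates along the rest of the path. It remains to choose $K$ with $(1-b^{3\ell})^K\le\delta/2$. ∎

Let $L=c\sqrt\beta$ with $c^2<2\mu\ln2$. By (2), (3) and $\tau\ge1/\gamma$, the left side of (4) tends to zero as $\beta\to\infty$. Fix $\delta$ and then a large $\beta$. The window in Proposition 4.1 fits in the ring when $n$ is large. Hence, at all times after epoch $K$, the expected fraction of $x$ agents is at most $\delta+o(1)$ as $n\to\infty$.

A $y$ agent earns at most $2k$, an $x$ agent earns at most $2k(1+\alpha)$, and $W(\vec x)=2k(1+\alpha)n$. Therefore $\limsup_n\eta_{\rm U}\le1/(1+\alpha)+\delta$. This proves Theorem 2.2(a). ∎

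## V. Proofs: Limits of Uninformed Policies

This section proves the lower bound in Theorem 2.1 and Theorem 2.2(b). We fix an arbitrary realization of the policy, choose $G$ uniformly at random, and attach the clocks and marks to positions. All estimates are uniform in the realization, so they also hold for randomized policies.

### A. Preliminary: A Comparison Process

Call a revision *tainted* if the agent is influenced or $\xi\le\sigma(-k\alpha)$. By (1), at an untainted revision an agent with at least $k$ neighbors playing $x$ chooses $x$.

The *comparison process* on an interval $I$ keeps all positions outside $I$ at $y$. A revising position in $I$ chooses $x$ if and only if the revision is untainted and at least $k$ of its neighbors play $x$.

Order the actions by $x<y$. The comparison process is monotone in its initial profile. If it dominates the true process on $I$ at one time, then it does so afterwards. Among comparison processes started from all $x$, a smaller interval or an earlier start gives a larger process.

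Divide time, from any chosen origin, into *rounds* of length $L$. A *slot* is a pair $(z,r)$ of a position and a round. The slot is *cold* if $z$ revises in round $r$ and all of these revisions are untainted. Otherwise it is *hot*. The *data* of a position are its clock, its marks, and the times at which it is influenced. We will use the following hypothesis.

**(H)** The positions of $I$ have independent data, and every slot is hot with probability at most $q=4L\gamma$.

No assumption is made about dependence in time.

**Lemma 5.1.** *Suppose that $\sigma(-k\alpha)\le\gamma$, and that the labels on $I$ are a uniform sample without replacement from at least $n/2$ labels. Then the data on $I$ can be coupled to data satisfying (H) so that they differ with probability at most $|I|^2/n$.*

*Proof.* Sample with replacement instead. A label repeats with probability at most $|I|^2/n$. At each time a position is influenced with probability at most $2\gamma$. A slot is therefore hot with probability at most $e^{-L}+L(2\gamma+\gamma)\le q$. ∎

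### B. Proof of the Lower Bounds

There are again three steps.

**Step 1: Restarting the process.** A small deterministic set of cold slots makes the comparison process forget its past.

**Step 2: A bottleneck for every policy.** A recursion in space and time shows that eliminating $x$ from an interval of length nearly $1/\gamma$ is slow.

**Step 3: Consequences on the ring.** We apply this estimate with and without noise.

**Proof of Step 1.** Write $I=\{0,\dots,g-1\}$ with $g\ge k+2$. A *block at $b$* means that $b,\dots,b+k$ lie in $I$ and play $x$. Its *guard slots* in round $r$ are the slots $(z,r)$ with $z\in[b-1,b+k+1]\cap I$.

Suppose there is a block at $b$ at the beginning of a round and its guard slots are cold. Each of the guarded positions has $k$ neighbors in the block. The block therefore persists through the round, and at the end $b-1$ and $b+k+1$ also play $x$ if they lie in $I$. We can thus follow a block that waits, or moves by one position, in each round. We use two patterns of motion.

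The *funnel* brings any block to $0$. Let $h=\lceil\log_2g\rceil$. For $0\le i<h$, stage $i$ lasts $2^i$ rounds. A block that started at $b$ enters this stage at $2^i\lfloor b/2^i\rfloor$. It moves left in every round of the stage if $\lfloor b/2^i\rfloor$ is odd, and it waits otherwise. As $b$ varies, stage $i$ has at most $2^{h-i}$ different routes. All routes together therefore have at most $(k+3)h2^h$ guard slots.

The *sweep* moves a block from $0$ to the right end of $I$ in $g-k-1$ rounds. The funnel and the sweep together have at most

$$N(g)=(k+3)(2h+1)g$$

guard slots. We call a funnel or a sweep *cold* if all its guard slots are cold.

**Lemma 5.2.** *Suppose that two comparison processes on $I$ both have a block at $0$ at the beginning of a cold sweep. Then both have a block at all times during the sweep, and they coincide from its end onwards.*

*Proof.* We claim that after $i$ rounds both processes have a block at $i$ and agree on $[0,i+k]$. This holds for $i=0$. During the next round the block persists in both. Positions to the left of $i$ have no neighbors beyond $i+k$, so the processes continue to agree there. At the end of the round, position $i+k+1$ plays $x$ in both. This proves the claim, and the last value of $i$ gives agreement on $I$. ∎

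**Proof of Step 2.** Start the comparison process on $I$ from all $x$ at the beginning of round $s$. Let $F(I,s,u)$ be the event that it has no block at some time within $2^u$ rounds. By monotonicity,

$$F(I,s,u)\subseteq F(I',s,u)\quad\text{for every subinterval }I'\subseteq I.\tag{5}$$

Set

$$\theta=L^5\gamma,\qquad j_*=\lfloor\log_2(1/\theta)\rfloor,\qquad u_*=\tfrac12j_*(j_*-3),\qquad g_j=(k+2)2^j-1 .$$

From now on, $g=g_{j_*}$, $N=N(g)$ and $H=2^{u_*}$. For small $\gamma$,

$$\ln H=\frac{L^2}{2\ln2}-O(L\ln L),\qquad g\le1/\gamma,\qquad\gamma N=O(L^{-4}).\tag{6}$$

**Proposition 5.1.** *If $\gamma$ is sufficiently small, $|I|=g$, and (H) holds, then $\Pr(F(I,0,u_*))\le2\theta$.*

*Proof.* Let $f_j(u)$ be the supremum of $\Pr(F(I',s,u))$ over rounds $s\ge0$ and subintervals $I'\subseteq I$ of length $g_j$. We claim that, for $1\le j\le j_*$ and $u\ge1$,

$$f_j(u)\le2f_j(u-1)+qN(g_j)\,f_{j-1}(u).\tag{7}$$

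Fix $I'$ and $s$, and let $s'=s+2^{u-1}$. On $I'$, place a funnel beginning at round $s'$, followed by a sweep. Suppose that $F(I',s,u)$ occurs but $F(I',s,u-1)$ does not. The process then has a block at the beginning of round $s'$. There are two cases.

*The funnel and the sweep are cold.* The process keeps a block until the sweep ends. By Lemma 5.2, it afterwards coincides with the process started from all $x$ at round $s'$. Hence $F(I',s',u-1)$ occurs.

*Some guard slot $(z,r)$ is hot.* The set $I'\setminus\{z\}$ contains an interval $I_z$ of length $g_{j-1}$, which we choose in advance for each $z$. By (5), $F(I_z,s,u)$ occurs. This event does not involve the data of $z$. For each guard slot, the two events therefore occur together with probability at most $qf_{j-1}(u)$.

A union bound gives (7).

For $u=0$, note that $I'$ contains at least $2^j$ disjoint groups of $k+1$ consecutive positions. If no block is left within one round, then every group has a hot slot. Thus

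$$f_j(0)\le((k+1)q)^{2^j}\le\theta^j.$$

Let $\Phi_j=\max_{0\le u\le u_*}2^{-u}f_j(u)$, so that $\Phi_0\le1$. For $j\le j_*$,

$$u_*\,q\,N(g_j)=O(L^4\gamma2^j)\le\theta2^{j-1}.$$

Dividing (7) by $2^u$ and summing over $u$ gives $\Phi_j\le\theta^j+\theta2^{j-1}\Phi_{j-1}$. By induction,

$$\Phi_j\le\prod_{i=1}^j(\theta2^i).$$

Since $\theta\le2^{-j_*}$, we obtain $\Phi_{j_*}\le2^{-j_*(j_*-1)/2}$. Therefore $f_{j_*}(u_*)\le2^{-j_*}\le2\theta$. ∎

**Proof of Step 3 (Theorem 2.1).** Let $\beta=\infty$, and let the initial arc end at position $0$. Freeze this arc at $y$, which can only speed up the takeover. While the remaining $x$ arc has more than $2k$ positions, the $y$ agents form an arc whose ends are held fronts. For large $n$, a takeover therefore requires one of these fronts to advance by at least $Mg$ positions, where $M=\lfloor n/(5g)\rfloor$.

Let $\nu_m$ be the first time at which the right front held at $0$ reaches $mg$. For $1\le m\le M$, call the interval $I_m=((m-1)g,mg]$ *fast* if $\nu_{m-1}<\infty$ and $\nu_m-\nu_{m-1}\le HL$.

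The time $\nu_{m-1}$ is determined by positions $1,\dots,(m-1)g$. Condition on their labels and clocks, and count rounds from $\nu_{m-1}$. The clocks on $I_m$ are unaffected, and at least $4n/5$ labels remain. At time $\nu_{m-1}$, all of $I_m$ lies ahead of the front. The comparison process started then from all $x$ subsequently plays $y$ at every position of $I_m$ at or behind the front. Thus, if $I_m$ is fast, $F(I_m,0,u_*)$ occurs. By Lemma 5.1 and Proposition 5.1,

$$\Pr(I_m\text{ is fast})\le2\theta+g^2/n\le1/20 .$$

By Markov's inequality, the probability that at least half of the intervals are fast is at most $1/10$. Otherwise $\nu_M>MHL/2$. The same holds for the left front. A takeover by time $MHL/2$ therefore has probability at most $1/5$ for a random $G$, and hence for some $G$. This gives $T_{\rm U}\ge MHL/2$, and (6) completes the proof. ∎

**Proof of Step 3 (Theorem 2.2(b)).** Let $L=c\sqrt\beta$ with $c^2>2\rho\ln2$. For large $\beta$, we have $\sigma(-k\alpha)\le\gamma$. Fix a position, call it $0$, and let $I=\{0,\dots,g-1\}$. Fix a large time $t$. Choose the origin of the rounds so that a funnel beginning at round $H$ ends at time $t$.

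We will describe events, determined by the data on $I$, that force position $0$ to play $x$ at time $t$. As in Lemma 5.1, at a cost of $g^2/n$ we may take the labels on $I$ to be independent and uniform.

Divide the first $H$ rounds into $M=\lfloor H/g\rfloor$ *attempts* of $g$ rounds each. The slots of an attempt are those of positions $0,\dots,k$ in its first round, together with the guard slots of a sweep beginning in its second round. There are at most $N$ of them. The attempt *succeeds* if:

1. all its slots are cold;
2. its first $k+1$ revisions among positions $0,\dots,k$ occur at $0,1,\dots,k$, in that order;
3. for $0\le i<k$, this revision of position $i$ has $\xi>\sigma(2k-(2+\alpha)i)$.

By (1), an uninfluenced agent with at least $i$ neighbors playing $x$ has $\Delta\le2k-(2+\alpha)i$. A successful attempt therefore leaves the true process with a block at $0$ at the end of its first round, whatever the earlier profile was.

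We next show that some attempt succeeds with probability $1-o(1)$ as $\beta\to\infty$. Call an attempt *clear* if the total time for which its slots are influenced is at most $1/L$. This total has mean at most $\gamma LN=O(L^{-3})$. By two applications of Markov's inequality, at least half of the attempts are clear with probability $1-O(L^{-2})$.

Condition on the labels. The attempts are now independent. In a clear attempt, the order in condition 2 has probability $(k+1)^{-(k+1)}$. Except with probability $Ne^{-L}+2/L=o(1)$, the following also hold: every slot contains a revision, none of these revisions is influenced, and there are at most $L^2N$ of them.

Given such clocks, condition 3 has probability at least $2^{-k}e^{-\beta\rho}$, because the numbers $2k-(2+\alpha)i$ for $0\le i<k$ are positive and sum to $\rho$. These $k$ revisions are then untainted. All the other revisions are untainted with probability at least $1-L^2Ne^{-\beta k\alpha}\ge1/2$.

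A clear attempt thus succeeds with probability at least $c_ke^{-\beta\rho}$, where $c_k>0$ depends only on $k$. By (6),

$$\ln M=\frac{c^2\beta}{2\ln2}-O(\sqrt\beta\ln\beta),$$

so $Me^{-\beta\rho}\to\infty$. Hence some attempt succeeds with probability $1-o(1)$.

Two further events have probability $1-o(1)$. By Proposition 5.1, $F(I,0,u_*)$ does not occur. Since $qN=O(L^{-3})$, the final funnel is cold.

Suppose that all three events hold. At the end of the first round of a successful attempt, start one comparison process from the true profile and another from all $x$. The first dominates the true process, and by Lemma 5.2 the two coincide after the sweep. From then on, the true process is dominated on $I$ by the comparison process started from all $x$ at round $0$. That process has a block at the beginning of round $H$, and the cold funnel brings the block to $0$. Position $0$ therefore plays $x$ at time $t$.

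For a random $G$, the expected fraction of $y$ agents is consequently at most $o(1)+g^2/n$, uniformly over large times and over policies. If a fraction $s$ of the agents play $y$, then at most a fraction $2s$ of the edges touch them, so $W(a)/W(\vec x)\ge1-2s$. Finally, $\max_G\eta(G,\pi)$ is at least the average over $G$, and an average of upper limits is at least the upper limit of the averages. Thus

$$\eta_{\rm U}\ge1-o(1)-2g^2/n .$$

Letting $n\to\infty$ and then $\beta\to\infty$ completes the proof. ∎

## VI. Conclusion

Stochastic stability assigns the same damage to every positive budget of a moving, uninformed adversary. We have shown what this conclusion leaves out for open-loop attacks on large $k$-connected rings. Without noise, the best uninformed attack takes time $\exp((1+o(1))\ln^2(1/\gamma)/(2\ln2))$ per agent. With noise, it requires a budget of $\exp(-\Theta(\sqrt\beta))$. Both quantities are superpolynomially larger than what an informed adversary needs, so concealing the network offers real protection at small budgets.

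We have not determined the constant in Theorem 2.2 when each agent can receive only one adversarial node. It also remains open how much an uninformed adversary gains from observing the agents' actions, and what replaces these laws on other graphs.

## Appendix

### A. Proof of Theorem 2.3

Run the layered policy with budget $\gamma/3$ and attach three $y$ nodes to each influenced agent. This changes $L$ by $\ln3$. For $k=1$, an influenced agent with one neighbor playing $y$ has $\Delta=3-\alpha>2$, and any agent with two such neighbors has $\Delta\ge2$. Section IV therefore applies with $\mu$ replaced by $2$ in the definition of a slip. This gives conclusion (a) for $c^2<4\ln2$.

Section V already allows every influenced revision to result in $y$. It uses only that at most $\gamma n$ agents are influenced and that $x$ nodes cannot increase $\Delta$. It therefore applies unchanged. Since $\rho=2$ for $k=1$, conclusion (b) holds for $c^2>4\ln2$. ∎

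### B. Proof of Theorem 3.1

Let $\ell=\lceil4/\gamma\rceil$, and place permanent anchors at the multiples of $\ell$ in $\{0,\dots,n-1\}$. Consecutive anchors $z<z'$ around the ring are at most $\ell$ apart.

A *rightward pass* has $\ell$ steps, each of duration $2\ln\ell$. In step $m=0,\dots,\ell-1$, it influences $z+m$ and $z+m+1$ in every gap with $z+m<z'$. A *leftward pass* is the mirror image. An epoch consists of two passes in each direction, so $\tau=8\ell\ln\ell$. The policy uses at most $3\lceil n/\ell\rceil\le\gamma n$ nodes for large $n$.

Consider a right front at or beyond an anchor $z$. By (F2), a rightward pass carries it to $z'$ if $z+m+1$ revises in step $m$ for every $m<z'-z$. This fails with probability at most $\ell\cdot\ell^{-2}=1/\ell$. A front never falls behind an anchor that it has reached.

For part (a), each front reaches a new anchor in each epoch with conditional probability at least $1/2$. After $4\lceil n/\ell\rceil$ epochs, the arc between the fronts covers the ring with probability tending to one. By (F3),

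$$T_{\rm I}\le4\lceil n/\ell\rceil\tau=O(nL).$$

For part (b), the same policy on $\mathbb Z$ is deterministic and satisfies $\Pr(E(i,e)^c)\le4/\ell$. Moreover,

$$\ell\tau e^{-\beta\mu}=O\big(\beta e^{(2c-\mu)\beta}\big)\to0,\qquad \ell e^{-\tau}\to0 .$$

Proposition 4.1 applies on the ring to every cell whose window avoids the last, possibly shorter, gap. The excluded fraction of cells tends to zero as $n\to\infty$. The efficiency bound follows as at the end of Section IV. ∎
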